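\documentclass[11pt,a4paper]{article}
\usepackage[margin=2cm]{geometry}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{algorithm,algpseudocode}
\usepackage[round]{natbib}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{definition}{Definition}

\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Prob}{\mathbb{P}}
\newcommand{\X}{\mathcal{X}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\OPT}{\mathrm{OPT}}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\Cov}{Cov}

\title{Feature Generation for Data-Driven Explainable Optimization:\\
The Costs of Past Solutions Are Enough}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Data-driven explainable optimization justifies a solution by pointing to similar
past instances that were solved in a similar way. Similarity has to be measured
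with a few instance features. Aigner et al.\ showed that selecting them from a
given list is NP-hard, and asked how such a list can be generated. We answer this
question for linear objectives with Gaussian costs over an arbitrary finite
feasible set. The costs that $N$ past solutions would incur in the present
instance form a universal list: for any $L$ linear features, some $L$ linear
combinations of these costs explain solutions equally well, up to a normalized
expected error of $8(L^2/N)^{1/3}$. This error does not depend on the number of
variables or on the structure of the feasible set. For $L\ge3$, no data-driven
method achieves a smaller order, even for binary problems. Thus
$\Theta(L^2/\varepsilon^3)$ past solutions are necessary and sufficient to
generate candidates of accuracy $\varepsilon$. As a consequence, we obtain an
additive approximation scheme for the best $L$ features whose running time is
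linear in the number of variables, and which never solves the underlying problem.
We also determine in closed form the features that minimize the cost of following
a precedent.
\end{abstract}

\section{Introduction}

\subsection{Motivation}

A decision is easier to accept if it agrees with what was done before under
comparable conditions. \citet{aigner24} turned this observation into a model of
explainable optimization. Its usefulness depends on the features by which
instances are compared. They should be few, and instances that agree on them
should have similar solutions. \citet{aigner25} formalized this requirement as a
feature selection problem, the FSP-EO, and proved that it is NP-hard.

The FSP-EO takes a list of candidate features as input. In the shortest path
experiments of \citet{aigner25}, the list consists of single edge costs and of
cost totals over the cells of a hand-drawn grid. Even an optimal selection says
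nothing about the features that were left off the list. The authors therefore
name combinations of features and, more generally, feature generation as open
directions.

At first sight, feature generation should need a great deal of data. A linear
feature of $m$ costs has $m$ free coefficients. If the recorded solutions were an
arbitrary function of the costs, then locating even one relevant feature would
take a number of observations proportional to $m$, as it does for learning a
halfspace. We show that the situation is different when the recorded solutions
are \emph{optimal}. It is then enough to ask, for a number of past solutions that
does not depend on $m$: \emph{what would this solution cost today?}

\emph{Our contributions} concern linear objectives with Gaussian costs of unknown
mean and covariance. Errors are measured on a scale $\Delta$, which for
independent costs of equal variance is the largest distance between two feasible
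solutions.
\begin{itemize}
\item We prove that the costs of $N$ past solutions span $L$ features that are as
good as any $L$ linear features, up to an expected error of
$8\Delta(L^2/N)^{1/3}$ (Theorem~\ref{thm:upper}). No low-dimensional structure
is assumed.
\item We prove a lower bound of the same order in both $L\ge 3$ and $N$. It holds
for binary problems and for every method that works from the data, even one that
may return many more than $L$ features (Theorem~\ref{thm:lower}).
\item We give an approximation scheme that returns $L$ features within
$\varepsilon\Delta$ of the optimum. The amount of data is independent of $m$, and
the running time is linear in $m$ (Theorem~\ref{thm:scheme}).
\item We show that the cost of following a precedent is minimized by leading
eigenvectors of the negated covariance matrix between solutions and costs
(Theorem~\ref{thm:price}).
\end{itemize}

\emph{Outline:} After reviewing earlier work, we define the feature generation
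problem in Section~\ref{sec:setting}. Section~\ref{sec:theory} contains the upper
and lower bounds, and Section~\ref{sec:methods} the approximation scheme.
Section~\ref{sec:conclusion} discusses limitations and open questions.

\subsection{Related Literature}

Historic or representative instances have been used to make optimization
comprehensible through decision trees \citep{goerigk23}, counterfactual contexts
\citep{forel23} and precedents \citep{aigner24,aigner25}. We follow the last
approach, for which we know of no earlier guarantee on generated features.

The closest work in optimization concerns sufficient measurements of a cost
vector. \citet{bennouna25} show that, for an open convex set of possible costs,
linear measurements determine the optimal solution exactly when they span all
differences of attainable optima. Writing $d^*$ for the dimension of that span,
\citet{ye26} prove that computing $d^*$ is NP-hard, and learn from $N$ samples at
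most $d^*$ measurements that fail to be sufficient with probability
$\tilde O(d^*/N)$. For nondegenerate Gaussian costs, every vertex is attainable,
so $d^*$ is the dimension of the whole feasible set. We allow a budget
$L\ll d^*$, compete with the best that this budget permits, and obtain bounds in
which $d^*$ does not appear. Subspaces learned from past optimal solutions have
also been used to shrink linear programs \citep{sakaue24}. Covariances between
costs and decisions appear in the regret formulas of \citet{aldridge26}, to which
Theorem~\ref{thm:price} is related.

An optimal solution is a gradient of the optimal value function. This links our
problem to active subspaces \citep{constantine14}, which approximate a function
using its sampled gradients, with sample sizes that need not depend on the
ambient dimension \citep{lam20}. We have to predict the gradient itself. It is
discontinuous, so the bounds for smooth vector-valued maps \citep{zahm20} do not
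apply. In learning theory, \citet{de21} test for low-dimensional structure under
Gaussian inputs, and \citet{diakonikolas24} learn the best low-dimensional
predictor. Both rely on queries at chosen inputs and compare with predictors of
bounded surface area or variation, and the latter uses a number of queries
polynomial in the dimension. We use only passive observations and place no
restriction on how the features determine the solution.

Our proofs borrow three ideas. The rotation argument in Lemma~\ref{lem:stable} is
due to Maurey and Pisier \citep{pisier86}. That lemma is a Gaussian relative of
an inequality of \citet{delalande23} for gradients of convex functions, in which
a cube root also appears. The exchangeability argument in Lemma~\ref{lem:sample}
adapts the analysis of ridge regression by \citet{mourtada22}.

\section{Problem Setting}\label{sec:setting}

\subsection{Framework for Explainability with Random Costs}

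The nominal problem is $\min_{x\in\X}c^\top x$, where $\X\subseteq\R^m$ is finite
and $|\X|\ge2$. This includes combinatorial problems and, by passing to vertices,
bounded linear and mixed-integer programs. An instance consists of the costs $c$
and possibly further context variables, all jointly Gaussian. After an affine
change of coordinates, which is used only in the analysis, an instance is a
vector $g\sim\mathcal N(0,I_n)$, and
\[
c=c(g)=\mu+Ag,\qquad \Sigma:=AA^\top\succ0 .
\]
The optimal solution $x(g)$ is almost surely unique. The historic data are
independent instances with costs $c^i$ and optimal solutions $x^i$.

We write $|\cdot|$ for the Euclidean norm and $|\cdot|_1$ for the 1-norm.
Solutions are compared through solution features $\Psi x$, where $\Psi$ is a
fixed matrix, by
\[
d_\X(x,x')=|\Psi(x-x')|^2 .
\]
For binary solutions and $\Psi=I$, this equals the 1-norm distance used by
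\citet{aigner25}. Fix $\sigma>0$ with $\sigma^2\Psi^\top\Psi\preceq\Sigma$, and
put
\[
R^2=\max_{x,x'\in\X}(x-x')^\top\Sigma(x-x'),\qquad \Delta=R^2/\sigma^2 .
\]
All solution distances are at most $\Delta$. If $\Sigma=\sigma^2\Psi^\top\Psi$,
then $\Delta$ is the largest solution distance. If $\Psi=I$ and $\sigma^2$ is the
smallest eigenvalue of $\Sigma$, then $\Delta$ exceeds that distance by a factor
of at most the condition number of $\Sigma$.

Given instance features and a set of precedents, the \emph{explanation loss} of
an instance is the average of $d_\X$ between its optimal solution and the
solutions of its $k$ nearest precedents. Nearness refers to the 1-norm of the
feature difference, with ties broken by index. The FSP-EO objective is
proportional to the average explanation loss of the historic instances, each
being explained by the others.

\subsection{Example for Feature Generation}

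Suppose that two disjoint routes of $s$ edges each connect a source and a sink,
and that the edge costs are independent with a common mean and variance. Consider
two instances that agree on $L$ selected edges and are otherwise independent. The
difference between the route lengths has correlation $L/(2s)$ across the two
instances. Their shortest paths therefore differ with probability
$\arccos(L/(2s))/\pi$, which is close to $1/2$ for $L\ll s$. By contrast, the
single generated feature $c^\top x^1-c^\top x^2$, built from two different past
routes, determines the solution.

In this example, two past solutions span everything that matters. In a large
network, almost every instance has a new shortest path, and a small sample spans
only a tiny part of the directions that influence it. We will see that the sample
still spans nearly everything that \emph{few} features can explain.

\subsection{Feature Generation in Explainable Optimization}

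Up to an additive constant, a linear feature of the instance has the form
$u^\top g$. Edge costs, grid totals, context variables and their weighted sums
are all of this form. We identify a set of linear features with the span
$U\subseteq\R^n$ of its vectors $u$, and write $P_U$ for the orthogonal
projection onto $U$.

\begin{definition}[Twins, solution distance, price]
The \emph{$U$-twin} of $g$ is $g'=P_Ug+(I-P_U)\tilde g$, where $\tilde g$ is an
independent copy of $g$. The \emph{expected solution distance} and the
\emph{price} of $U$ are
\[
D(U)=\E\,d_\X\big(x(g),x(g')\big),\qquad
\Pi(U)=\E\,c(g)^\top\big(x(g')-x(g)\big).
\]
\end{definition}

A twin is an ideal precedent: it has the same feature values and is otherwise
independent. Lemma~\ref{lem:neighbors} shows that, in an orthonormal basis of
$U$, the expected explanation loss tends to $D(U)$ as the number of precedents
grows. The price is the extra cost of reusing the solution of such a precedent.

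\begin{definition}[Feature generation problem]
For $L\in\mathbb N$, the \emph{Feature Generation Problem for Explainable
Optimization} (\textbf{FGP-EO}) is
$\OPT_L=\inf\{D(U): \dim U\le L\}$.
\end{definition}

\section{Theory on Feature Generation for Explainable Optimization}
\label{sec:theory}

Fix a reference solution $x^0\in\X$ and define
\[
h(g)=\max_{x\in\X}c(g)^\top(x^0-x),\qquad
w(g)=A^\top\big(x^0-x(g)\big),\qquad f(g)=\Psi\big(x^0-x(g)\big).
\]
The function $h$ is convex and $\nabla h=w$ almost everywhere. The values of $w$
have norm at most $R$ and lie in a convex set of diameter $R$. Moreover,
\begin{equation}\label{eq:fw}
f=\Psi\Sigma^{-1}A\,w,\qquad \|\Psi\Sigma^{-1}A\|_{\mathrm{op}}\le1/\sigma .
\end{equation}
We write $\langle\cdot,\cdot\rangle$ and $\|\cdot\|$ for the inner product and
norm of square-integrable vector-valued functions of $g$. Conditional expectation
given $P_Ug$ is an orthogonal projection on this space, denoted by $E_U$. Twins
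are conditionally independent given $P_Ug$, so
\begin{equation}\label{eq:D}
D(U)=2\big(\|f\|^2-\|E_Uf\|^2\big).
\end{equation}
In particular, $D$ does not increase when $U$ is enlarged.

In any orthonormal basis of $\R^n$, we can expand
$h=\sum_\alpha h_\alpha H_\alpha$ in orthonormal Hermite polynomials. Here
$\alpha$ is a multi-index of degree $|\alpha|=\sum_i\alpha_i$, and
\begin{equation}\label{eq:hermite}
w_i=\partial_ih=\sum_\alpha h_\alpha\sqrt{\alpha_i}\,H_{\alpha-e_i}.
\end{equation}
Finally, let $C=\E[ww^\top]$ and $M=\E[wg^\top]$. Bessel's inequality gives
$MM^\top\preceq C$.

\subsection{The Price of Following a Precedent}

We begin with the price, which can be computed exactly.

\begin{theorem}\label{thm:price}
The matrix $M$ is symmetric and positive semidefinite, and
$\Pi(U)=\tr\big((I-P_U)M\big)$ for every $U$. For $L\le m$, the price of $L$
features is minimized by $a_1^\top c,\dots,a_L^\top c$, where the $a_i$ are
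independent eigenvectors of $-\Cov(x,c)$ for its $L$ largest eigenvalues. The
minimum is the sum of the remaining eigenvalues.
\end{theorem}

\begin{proof}
The matrix $M$ is the Hessian at $0$ of the convex function
$u\mapsto\E h(u+g)$. Since $g$ and $g'$ have the same law and
$\E[g\mid g']=P_Ug'$, we have
\[
\Pi(U)=\E\,g^\top\big(w(g)-w(g')\big)=\tr M-\tr(P_UM).
\]
This is minimized by a leading eigenspace of $M$. The range of $M$ lies in the
range of the injective map $A^\top$, and $MA^\top=-A^\top\Cov(x,c)$. Hence
$-\Cov(x,c)$ is similar to the restriction of $M$ to the range of $A^\top$. An
eigenvector $a$ corresponds to $A^\top a$, which represents the feature
$a^\top c$.
\end{proof}

\subsection{The Costs of Past Solutions Suffice}

Given any subspace $U$, we will move it into the span of the past solutions by a
contraction $S=I-K$, where $K$ has low rank and is small on a typical solution.
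The first lemma bounds what such a move can lose.

\begin{lemma}\label{lem:proj}
Let $\Gamma$ be a self-adjoint operator on a Hilbert space with
$0\preceq\Gamma\preceq I$. Let $P_1,P_2$ be orthogonal projections such that
$\Gamma$ maps the range of $P_1$ into the range of $P_2$. Then, for all $v$,
\[
\|P_1v\|^2-\|P_2v\|^2\le\langle(I-\Gamma)v,v\rangle .
\]
\end{lemma}

\begin{proof}
Put $u=P_1v$. As $\Gamma u$ lies in the range of $P_2$ and
$\Gamma^2\preceq\Gamma\preceq I$,
\begin{align*}
\|P_2v\|^2&\ge2\langle v,\Gamma u\rangle-\|\Gamma u\|^2
\ge2\langle v,\Gamma u\rangle-\langle u,\Gamma u\rangle\\
&=\langle v,\Gamma v\rangle-\langle v-u,\Gamma(v-u)\rangle
\ge\langle v,\Gamma v\rangle-\|v-u\|^2 .
\end{align*}
Now use $\|v-u\|^2=\|v\|^2-\|P_1v\|^2$.
\end{proof}

For a symmetric matrix $0\preceq S\preceq I$, the Mehler operator is
\[
\Gamma_S\varphi(g)=\E_{\tilde g}\,\varphi\big(Sg+(I-S^2)^{1/2}\tilde g\big).
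\]
In an eigenbasis of $S$ with eigenvalues $s_i$, it satisfies
$\Gamma_SH_\alpha=s^\alpha H_\alpha$, where $s^\alpha=\prod_is_i^{\alpha_i}$.
Thus it is self-adjoint with $0\preceq\Gamma_S\preceq I$. By its definition, it
maps functions of $P_Ug$ to functions of $P_{SU}\,g$.

The optimal solution may change completely under a tiny perturbation of the
costs. The next lemma shows that the part of it that can be predicted from few
features is stable.

\begin{lemma}\label{lem:stable}
Let $\dim V\le d$, and let $0\preceq K\preceq I$ be symmetric with range
contained in $V$. Then, for every $\theta\in(0,1]$,
\[
\big\langle(I-\Gamma_{I-K})E_Vf,\;E_Vf\big\rangle
\le\frac{5\tr(KC)}{2\sigma^2\theta^2}+\frac{\Delta\sqrt d\,\theta}{2}.
\]
\end{lemma}

\begin{proof}
By \eqref{eq:fw}, the left-hand side is at most $Q/\sigma^2$, where $Q$ is the
same expression with $w$ in place of $f$. Choose an orthonormal eigenbasis of
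$S=I-K$ whose first vectors span $V$. Let $\mathcal A$ be the set of
multi-indices supported on these first coordinates.

The projection $E_V$ retains the terms of \eqref{eq:hermite} with
$\alpha-e_i\in\mathcal A$. For $\alpha\notin\mathcal A$, this happens for at most
one $i$, and then $\alpha_i=1$. Since $s^{\alpha-e_i}\ge s^\alpha$, we obtain
\[
Q\le\sum_{\alpha\in\mathcal A}|\alpha|(1-s^\alpha)h_\alpha^2
+\sum_{\alpha\notin\mathcal A}(1-s^\alpha)h_\alpha^2 .
\]
Put $\rho=\cos\theta$. For all integers $j\ge1$, we have
$j\rho^{j-1}\le1/(1-\rho)\le5/(2\theta^2)$. Splitting
$j=j\rho^{j-1}+j(1-\rho^{j-1})$ for $j=|\alpha|$ gives
\[
Q\le\frac5{2\theta^2}\,Q_1+Q_2,\qquad
Q_1=\sum_\alpha(1-s^\alpha)h_\alpha^2,\qquad
Q_2=\sum_{\alpha\in\mathcal A}|\alpha|\big(1-\rho^{|\alpha|-1}\big)h_\alpha^2 .
\]
From $1-s^\alpha\le\sum_i\alpha_i(1-s_i)$ and \eqref{eq:hermite}, we get
$Q_1\le\sum_i(1-s_i)\E w_i^2=\tr(KC)$.

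To bound $Q_2$, we use that $\bar h=E_Vh$ is a convex $R$-Lipschitz function on
$V$. Let $z,\tilde z$ be independent standard Gaussian vectors in $V$, and put
$z_t=z\cos t+\tilde z\sin t$. The Hermite expansion of $\nabla\bar h$ shows that
$Q_2=\frac12\E|\nabla\bar h(z_\theta)-\nabla\bar h(z)|^2$. For each $t$, the pair
$(z_t,\dot z_t)$ has the law of $(z,\tilde z)$. Hence every smooth convex
$R$-Lipschitz function $\varphi$ on $V$ with bounded Hessian satisfies
\[
\E|\nabla\varphi(z_\theta)-\nabla\varphi(z)|
\le\theta\,\E|\nabla^2\varphi(z)\tilde z|
\le\theta\,\E\tr\nabla^2\varphi(z)
=\theta\,\E\,z^\top\nabla\varphi(z)\le\theta R\sqrt d .
\]
The second step holds because the Frobenius norm of a positive semidefinite
matrix is at most its trace, and the third is Gaussian integration by parts. The
bound passes to $\bar h$ by mollification and dominated convergence. Any two
gradients of $\bar h$ differ by at most $R$, so
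$Q_2\le\frac12R^2\sqrt d\,\theta$.
\end{proof}

It remains to construct $K$ from the data.

\begin{lemma}\label{lem:sample}
Let $1\le\dim U\le L$, and let $w^1,\dots,w^{N-1}$ be independent copies of $w$.
There is a symmetric matrix $K$ of rank at most $L$, depending on these vectors,
such that
\[
0\preceq K\preceq I,\qquad
(I-K)U\subseteq\operatorname{span}\{w^1,\dots,w^{N-1}\},\qquad
\E\tr(KC)\le\frac{4R^2L}{N}.
\]
\end{lemma}

\begin{proof}
Let the columns of $T$ form a basis of $U$, and define
\[
B=\Big(I+R^{-2}\sum_{j<N}w^j(w^j)^\top\Big)^{-1},\qquad
K=BT(T^\top BT)^{-1}T^\top B .
\]
The matrix $B^{-1/2}KB^{-1/2}$ is an orthogonal projection of rank $\dim U$.
Therefore $0\preceq K\preceq B\preceq I$ and $\tr(KB^{-1})=\dim U$. Also
$(I-K)T=(I-B)T$, and the range of $I-B$ is the span of the $w^j$.

Draw a further independent copy $w^N$, so that
$\E\tr(KC)=\E\,(w^N)^\top Kw^N$. Define $B_+$ and $K_+$ in the same way from all
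$N$ vectors. The Sherman--Morrison formula gives $Bw^N=\lambda B_+w^N$ with
$\lambda=1+R^{-2}(w^N)^\top Bw^N\le2$. Since $B_+\preceq B$, we also have
$(T^\top BT)^{-1}\preceq(T^\top B_+T)^{-1}$. Together, these facts yield
$(w^N)^\top Kw^N\le4\,(w^N)^\top K_+w^N$. Finally, $K_+$ is a symmetric function
of the $N$ vectors, so
\[
\E\,(w^N)^\top K_+w^N=\frac1N\E\sum_{j\le N}(w^j)^\top K_+w^j
=\frac{R^2}N\E\tr\big(K_+(B_+^{-1}-I)\big)\le\frac{R^2L}N. \qedhere
\]
\end{proof}

We can now prove the main result.

\begin{theorem}\label{thm:upper}
Let $x^1,\dots,x^N$ be the optimal solutions of $N$ independent instances. For
every $U$ with $\dim U\le L$, there are $L$ linear combinations of the features
$c^\top x^1,\dots,c^\top x^N$ whose span $\hat U$ satisfies
\[
\E\,D(\hat U)\le D(U)+8\Delta\Big(\frac{L^2}N\Big)^{1/3}
\qquad\text{and}\qquad
\E\,\Pi(\hat U)\le\Pi(U)+\frac{2RL}{\sqrt N}.
\]
The expectations are taken over the historic data.
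\end{theorem}

\begin{proof}
We may assume $U\ne\{0\}$. Condition on $x^N$ and take $x^0=x^N$. The vectors
$w^j=A^\top(x^N-x^j)$, $j<N$, are then independent copies of $w$, and $w^j$
represents the feature $c^\top x^N-c^\top x^j$. Take $K$ from
Lemma~\ref{lem:sample}, and put $S=I-K$ and $\hat U=SU$. This subspace has the
required form.

Both $U$ and $\hat U$ lie in $V=U+\operatorname{range}K$, which has dimension at
most $2L$. Apply Lemma~\ref{lem:proj} with $\Gamma=\Gamma_S$, $P_1=E_U$,
$P_2=E_{\hat U}$ and $v=E_Vf$. With \eqref{eq:D}, this gives
\[
D(\hat U)-D(U)\le2\big\langle(I-\Gamma_S)E_Vf,E_Vf\big\rangle .
\]
By Lemmas~\ref{lem:stable} and~\ref{lem:sample}, for every $\theta\in(0,1]$,
\[
\E\,D(\hat U)-D(U)\le\Delta\Big(\frac{20L}{N\theta^2}+\sqrt{2L}\,\theta\Big).
\]
If $N\ge8\sqrt L$, we choose $\theta=2(\sqrt L/N)^{1/3}$, and the right-hand side
becomes $(5+2\sqrt2)\Delta(L^2/N)^{1/3}$. Otherwise the claimed error exceeds
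$\Delta$, and there is nothing to prove.

For the price, apply Lemma~\ref{lem:proj} in $\R^n$ with $\Gamma=S$, which gives
$P_U-P_{\hat U}\preceq K$. By Theorem~\ref{thm:price}, the Cauchy--Schwarz
inequality and $M^2\preceq C$,
\[
\Pi(\hat U)-\Pi(U)\le\tr(KM)\le\sqrt{\tr K\cdot\tr(KM^2)}\le\sqrt{L\tr(KC)} .
\]
Jensen's inequality and Lemma~\ref{lem:sample} finish the proof.
\end{proof}

The coefficients in Theorem~\ref{thm:upper} depend on $U$ and on the cost
distribution, but the list of candidates depends only on the data. Since $D$ is
monotone, the whole list has expected solution distance at most
$\OPT_L+8\Delta(L^2/N)^{1/3}$, for every $L$ at once.

\subsection{No Method Needs Fewer Solutions}

We now show that both the cube root and the factor $L^2$ are unavoidable. The
construction uses compromises between two competing solutions. A compromise is
optimal only when the two are nearly tied, and its advantage depends weakly on a
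hidden feature. Compromises are therefore seen rarely, and each one reveals
little about that feature. We need two auxiliary facts.

\begin{lemma}\label{lem:ceiling}
For every Lipschitz function $\varphi$ on $\R^n$ and every subspace $V$,
\[
\|E_V\nabla\varphi\|^2\le
(1+\dim V)\,\lambda_{\max}\big(\E[\nabla\varphi\nabla\varphi^\top]\big).
\]
\end{lemma}

\begin{proof}
Expand $\varphi=\sum\varphi_\alpha H_\alpha$ in a basis adapted to $V$, and let
$\alpha$ have degree $a$ in $V$ and degree $a'$ in $V^\perp$. As in
\eqref{eq:hermite}, the weight of $\varphi_\alpha^2$ in
$\|E_V\nabla\varphi\|^2$ is $a$ if $a'=0$, is $1$ if $a'=1$, and is $0$
otherwise. Its weight in $|\E\nabla\varphi|^2+\E|P_V\nabla\varphi|^2$ is
$\one[a+a'=1]+a$, which is at least as large. These two terms are at most
$\lambda_{\max}$ and $\lambda_{\max}\dim V$, respectively.
\end{proof}

\begin{lemma}\label{lem:gap}
Let $z\sim\mathcal N(0,I_\ell)$, and let $\mathcal U$ be a finite set of at least
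two unit vectors with pairwise inner products at most $1/2$. Let $\nu$ be the
largest of the numbers $u^\top z$, $u\in\mathcal U$, and let $\Lambda$ be its gap
to the second largest. Then, for $t>0$:
\begin{enumerate}
\item[(i)] $\Prob(\Lambda>t)\ge\exp(-2t\,\E\nu-2t^2)$.
\item[(ii)] If $\E\nu\ge0.39\sqrt\ell$ and $t\sqrt\ell\le1/10$, then
$\Prob(\Lambda\le t)\ge t\sqrt\ell/10$.
\end{enumerate}
\end{lemma}

\begin{proof}
Let $Z_u$ be the set on which $u$ is the unique maximizer. Its translate by $2tu$
lies in $Z_u\cap\{\Lambda>t\}$. Summing the Gaussian measures of the translates
gives $\Prob(\Lambda>t)\ge\E\exp(-2t\nu-2t^2)$, and (i) follows from Jensen's
inequality.

Similarly, the translate of $Z_u\cap\{\Lambda>t\}$ by $-tu/2$ lies in $Z_u$. With
$G=\Prob(\Lambda\le t)$, we obtain
\[
1\ge\E\big[\one[\Lambda>t]\,e^{t\nu/2-t^2/8}\big]
\ge1-G+\tfrac t2\big(\E\nu-\sqrt{G\ell}\big)-\tfrac{t^2}8 ,
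\]
where we used $e^y\ge1+y$ and $\E\nu^2\le\ell$. If $G\le1/100$, this gives
$G\ge0.145\,t\sqrt\ell-t^2/8\ge t\sqrt\ell/10$. If $G>1/100$, claim (ii) is
immediate.
\end{proof}

A \emph{method} is a possibly randomized map from the data $(c^i,x^i)_{i\le N}$
to a set of linear features. As in the FSP-EO, the historic data are its only
source of information about the nominal problem.

\begin{theorem}\label{thm:lower}
There is an absolute constant $\kappa>0$ such that, for all $L\ge3$ and
$N,q\ge1$, some $m$ has the following property. For every method that returns at
most $q$ features, with span $\hat U$, there are $\X\subseteq\{0,1\}^m$ and
$\mu\in\R^m$ for which, with $\Sigma=\Psi=I$ and $\sigma=1$,
\[
\E\,D(\hat U)\ge\OPT_L+\kappa\Delta\min\big\{1,(L^2/N)^{1/3}\big\}.
\]
\end{theorem}

\begin{proof}
Put
\[
\ell=\lfloor L/3\rfloor,\qquad
\delta=\delta_0\min\{1,(\ell^2/N)^{1/3}\},\qquad \gamma=\delta/\sqrt\ell ,
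\]
where the absolute constant $\delta_0\le1/10$ is fixed in Step~4. We construct a
random problem with two large parameters $b$ and $J$, where $\ell$ divides $b$.
The notation $o(\cdot)$ refers to letting first $b\to\infty$ and then
$J\to\infty$, with $L,N,q$ fixed. All such estimates are uniform over methods.

\emph{Construction.} We call the variables items. There are $\ell$ \emph{code
blocks} of $b/\ell$ items, $\ell$ \emph{label blocks} of $b$ items, and $\ell$
\emph{pools} of $\lceil2b/\gamma^2\rceil$ items. The \emph{hidden set} $Y_l$
contains each item of pool $l$ independently with probability $1/2$. Let
$\mathcal C\subseteq\{0,1\}^\ell$ be an inclusion-maximal code with pairwise
Hamming distances at least $\ell/4$.

A \emph{pattern} is a pair $\beta=(a,l)$ with a label $l\in[\ell]$. It is
\emph{pure} if $a\in\mathcal C$, and \emph{mixed} if $a$ is the midpoint of two
distinct codewords. Its vector $p_\beta$ equals $a_i$ on code block $i$ and $1$
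on label block $l$. If $\beta$ is mixed, it also equals $\gamma^2$ on $Y_l$. All
other entries are zero. Put $v_\beta=0$ for pure patterns and
\[
v_\beta=\frac{|\{i:a_i=1/2\}|}{4\ell}+1-\gamma^2
\]
for mixed patterns.

For each mixed $\beta$, we draw $J$ independent \emph{roundings}
$x^{\beta,1},\dots,x^{\beta,J}$, which are binary vectors with independent
entries and mean $p_\beta$. On pool $l$, we do this by \emph{marking} each item
with probability $\gamma^2$, independently of $Y_l$, and keeping the marked items
that lie in $Y_l$. Each mixed pattern also receives one private item, which is
added to all its roundings and has mean cost $\sqrt{2bv_\beta\ln J}$. All other
mean costs are zero, so $\mu$ is deterministic. The set $\X$ consists of the
vectors of the pure patterns and of all roundings. We write $c=\mu-g$.

Let $\xi^{\beta,j}=x^{\beta,j}-p_\beta$. By Chebyshev's inequality, with
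probability $1-o(1)$ we have, for all indices and up to errors of at most
$b^{2/3}$,
\begin{equation}\label{eq:regular}
|Y_l|\approx b/\gamma^2,\qquad
(\xi^{\beta,j})^\top\xi^{\beta',j'}\approx
bv_\beta\one[(\beta,j)=(\beta',j')],\qquad
p_{\beta'}^\top\xi^{\beta,j}\approx0 .
\end{equation}
We then call the problem \emph{regular}. In a regular problem, every solution has
at most $3b+o(b)$ ones, so $\Delta\le7b$.

Let $z_i$, $s_l$ and $y_l$ be the sums of $g$ over code block $i$, label block
$l$ and $Y_l$, each divided by the square root of the number of summands. For a
fixed problem, these $3\ell\le L$ features are independent standard normal
variables. Let $U^*$ be their span, and let $\beta^*(g)$ be the almost surely
unique pattern that maximizes the score
\begin{equation}\label{eq:score}
a^\top z/\sqrt\ell+s_l+\gamma y_l\,\one[\beta\text{ is mixed}] .
\end{equation}

\emph{Step 1: Reduction to patterns.} We claim that, for a regular problem and
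any $V$ with $\dim V\le q+L$,
\begin{equation}\label{eq:patterns}
D(V)-D(U^*)=\E\big|p_{\beta^*(g)}-p_{\beta^*(g')}\big|^2+o(b),
\end{equation}
where $g'$ is the $V$-twin of $g$.

For mixed $\beta$, let $\xi_\beta(g)$ be the vector $\xi^{\beta,j}$ that
maximizes $g^\top\xi^{\beta,j}$. For pure $\beta$, put $\xi_\beta=0$. By
\eqref{eq:regular}, the Gaussian vector $(g^\top\xi^{\beta,j}/\sqrt b)_{j\le J}$
has limiting covariance $v_\beta I$. The maximum of $J$ independent
$\mathcal N(0,v)$ variables, minus $\sqrt{2v\ln J}$, tends to zero in
probability. Hence the gain from the best rounding cancels the mean cost of the
private item, up to $o(\sqrt b)$ in probability. Also, $g^\top p_\beta/\sqrt b$
differs from \eqref{eq:score} by $o(1)$ in probability. With probability
$1-o(1)$, we therefore have $x(g)=p_{\beta^*(g)}+\xi_{\beta^*(g)}(g)$.

For mixed $\beta$, the map $\xi_\beta$ is the gradient of
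$\max_jg^\top\xi^{\beta,j}$. As $b\to\infty$, its $J$ values become orthogonal
and equally likely. Its second moment matrix thus has largest eigenvalue
asymptotic to $bv_\beta/J$. Lemma~\ref{lem:ceiling} gives
\[
\E\,\xi_\beta(g)^\top\xi_\beta(g')=\|E_V\xi_\beta\|^2=o(b).
\]
By \eqref{eq:regular}, it follows that $\xi_\beta(g)=\xi_\beta(g')$ has
probability $o(1)$. Expanding $|x(g)-x(g')|^2$ with \eqref{eq:regular} now yields
\[
D(V)=\E\big|p_{\beta^*(g)}-p_{\beta^*(g')}\big|^2+2b\,\E v_{\beta^*(g)}+o(b).
\]
For $V=U^*$, the first term vanishes. This proves \eqref{eq:patterns}.

\emph{Step 2: Mixed patterns are rare.} Apply Lemma~\ref{lem:gap} to $z$ and the
unit vectors $(2a-\one)/\sqrt\ell$, $a\in\mathcal C$. By maximality of
$\mathcal C$, one of these vectors agrees in sign with $z$ in more than $3\ell/4$
coordinates. Choosing it as a function of the signs alone shows that
$\E\nu\ge\frac12\sqrt{2\ell/\pi}\ge0.39\sqrt\ell$. Also $\E\nu\le\sqrt\ell$.
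Hence
\begin{equation}\label{eq:gap}
\Prob(\Lambda\le\gamma)\ge\delta/10,\qquad
\Prob(\Lambda\le t)\le\min\{1,2t\sqrt\ell+2t^2\}\le4t\sqrt\ell\quad(t>0).
\end{equation}
In the first term of \eqref{eq:score}, the best midpoint loses exactly
$\Lambda/4$ against the best codeword. Almost surely, therefore,
\begin{equation}\label{eq:mixed}
\beta^*(g)\text{ is mixed}\iff\max_l(s_l+\gamma y_l)-\Lambda/4>\max_ls_l .
\end{equation}
If $l^*$ maximizes $s_l+\gamma y_l$, this forces $\Lambda<4\gamma y_{l^*}$. The
vector $y$ equals $\gamma(s+\gamma y)/(1+\gamma^2)$ plus a Gaussian vector that
is independent of $s+\gamma y$ and has variances at most $1$. Thus
$\E|y_{l^*}|\le\gamma\sqrt\ell+1\le2$. Since $\Lambda$ is independent of $(s,y)$,
\eqref{eq:gap} shows that $\beta^*(g)$ is mixed with probability at most
$32\delta$.

Let $N_l$ be the number of historic solutions that are roundings with label $l$.
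Call $l$ \emph{unlearned} if $\gamma^2N_l\le1/2$, and let $\eta$ be the fraction
of unlearned labels. By Markov's inequality,
\begin{equation}\label{eq:eta}
1-\E\eta\le\frac{2\gamma^2\cdot32\delta N}{\ell}+o(1)
=\frac{64\delta^3N}{\ell^2}+o(1)\le64\delta_0^3+o(1)\le\frac14 .
\end{equation}

\emph{Step 3: The method misses the unlearned features.} Let $V$ be spanned by
$\hat U$ and the features $z_i$ and $s_l$. Then $\dim V\le q+L$. We claim that,
with probability $1-o(1)$ over the problem, the data and the method,
\begin{equation}\label{eq:miss}
|P_V\one_{Y_l}|^2\le\tfrac45|Y_l|\qquad\text{for every unlearned }l .
\end{equation}

Condition on the historic cost vectors, on all marks, on the roundings outside
the pools, and on the randomness of the method. These are independent of the
hidden sets. Consider a fixed list $\tau$ of $N$ solution indices, each being a
pure pattern or a pair $(\beta,j)$. Let $V_\tau$ be the subspace obtained when
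the method receives the historic costs together with the listed solutions. Fix a
label $l$ that is unlearned for this list.

Let $F$ consist of the items of pool $l$ that are marked in none of the listed
roundings. With probability $1-o(1)$ over the marks, $F$ contains a fraction at
least $1/2-o(1)$ of the pool, so $|F|\ge(1-o(1))b/\gamma^2$. The listed solutions
do not depend on $Y_l\cap F$. Hence $\zeta=\one_{Y_l\cap F}-\frac12\one_F$ is
independent of $V_\tau$, and its entries on $F$ are independent and uniform in
$\{\pm1/2\}$. It follows that $\E|P_{V_\tau}\zeta|^2\le(q+L)/4$ and
$|\zeta|^2=|F|/4$. With probability $1-o(1)$, we thus have
$|P_{V_\tau}\zeta|=o(\sqrt b)$ and $\one_{Y_l}^\top\zeta=(1+o(1))|F|/4$, so that
\[
|(I-P_{V_\tau})\one_{Y_l}|
\ge\frac{\one_{Y_l}^\top\zeta-|\one_{Y_l}|\,|P_{V_\tau}\zeta|}{|\zeta|}
=(1-o(1))\frac{\sqrt{|F|}}2\ge\sqrt{|Y_l|/5}.
\]
The number of pairs $(\tau,l)$ does not depend on $b$. A union bound therefore
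covers the list that actually occurs, and proves \eqref{eq:miss}.

\emph{Step 4: Missing these features is costly.} Fix a regular problem and an
outcome for which \eqref{eq:miss} holds. Let $g$ be a new instance and $g'$ its
$V$-twin. They share $z$ and $s$, and the pair $(y,y')$ of their hidden features
is independent of $(z,s)$. For an unlearned label $l$, the correlation of $y_l$
and $y_l'$ is $|P_V\one_{Y_l}|^2/|Y_l|\in[0,4/5]$. Hence
$\Prob(y_l>1/4,\,y_l'<0)\ge\kappa_1$ for an absolute constant $\kappa_1>0$. By
fourth moments, the probability that some entry of $y$ or $y'$ exceeds
$\ell^{1/4}/(2\delta_0)$ in absolute value is at most $96\delta_0^4$. We fix
$\delta_0$ so that this is at most $\kappa_1/2$.

Consider the event that
\begin{itemize}
\item $\Lambda\le\gamma$;
\item the largest entry of $s$ belongs to an unlearned label $l$ and exceeds all
other entries by more than $\ell^{-1/4}$;
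\item for this label, $y_l>1/4$ and $y_l'<0$, and all entries of $y$ and $y'$ are
at most $\ell^{1/4}/(2\delta_0)$ in absolute value.
\end{itemize}
The second condition has probability at least $e^{-5}\eta$. This is trivial for
$\ell=1$. Otherwise it follows by symmetry from Lemma~\ref{lem:gap}(i) for the
coordinate vectors, as $\E\max_ls_l\le\sqrt{2\ln\ell}\le1.3\,\ell^{1/4}$. By
independence and \eqref{eq:gap}, the event has probability at least
$(\delta/10)\,e^{-5}\eta\,\kappa_1/2$.

On this event, all entries of $\gamma y$ and $\gamma y'$ are at most
$\ell^{-1/4}/2$ in absolute value. So $l$ maximizes both $s+\gamma y$ and
$s+\gamma y'$. By \eqref{eq:mixed}, the pattern $\beta^*(g)$ is mixed and
$\beta^*(g')$ is pure. A mixed pattern equals $1/2$ on at least $b/4$ items, so
the squared distance between the two pattern vectors is at least $b/16$. By
\eqref{eq:patterns}, there is an absolute constant $\kappa_2>0$ with
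\[
D(\hat U)-\OPT_L\ge D(V)-D(U^*)\ge\kappa_2\,\eta\,\delta b-o(b).
\]
If \eqref{eq:miss} fails, the left-hand side is still at least $-o(b)$. We
average over regular problems, using Step~3 and \eqref{eq:eta}. For suitably
large $J$ and $b$, some regular problem satisfies
$\E D(\hat U)-\OPT_L\ge\kappa_2\delta b/2$. Since $\Delta\le7b$ and $\ell\ge L/5$,
the theorem follows.
\end{proof}

For $L\ge3$ and any bound $q\ge N$ on the number of candidates,
Theorems~\ref{thm:upper} and~\ref{thm:lower} determine the smallest error that
can be guaranteed for all $m$. It is of order $\Delta\min\{1,(L^2/N)^{1/3}\}$,
and it is attained by listing the costs of the past solutions.

\section{A Solution Approach for the FGP-EO}\label{sec:methods}

We still have to reduce the list of candidates to $L$ features, and to replace
twins by actual precedents.

\subsection{From Twins to Nearest Neighbors}

Nearest neighbors behave like twins in the limit, as in the classical analysis of
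\citet{cover67}. Lemma~\ref{lem:stable} makes this convergence uniform over all
nominal problems.

\begin{lemma}\label{lem:neighbors}
There is an absolute constant $C_0$ with the following property. Let
$\varepsilon\in(0,1]$, and let the features form an orthonormal basis of $U$,
where $\dim U\le L$. With $N'\ge k(2L/\varepsilon)^{C_0L}$ independent
precedents, the expected explanation loss of a new instance differs from $D(U)$
by at most $\varepsilon\Delta$.
\end{lemma}

\begin{proof}
The case $U=\{0\}$ is immediate. Otherwise, it suffices to prove an error of
$O(\varepsilon\Delta)$ and to rescale $\varepsilon$. Let $z$ be the feature
vector of the new instance, and let $z'$ be that of a uniformly chosen one of its
$k$ nearest precedents. Put $\bar f(z)=\E[f\mid z]$ and
$v(z)=\E[|f-\bar f|^2\mid z]\le\Delta$. Given all feature vectors, the solutions
are independent. The expected loss is therefore
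\begin{equation}\label{eq:loss}
\E v(z)+\E v(z')+\E|\bar f(z)-\bar f(z')|^2,
\qquad\text{whereas}\qquad D(U)=2\,\E v(z).
\end{equation}

Let $\mathbb G$ be the standard Gaussian measure on the feature space, and let
$\mathcal B(z,t)$ be the 1-norm ball of radius $t$ about $z$. With respect to
$\mathbb G\otimes\mathbb G$, the pair $(z,z')$ has density
$\chi\big(\mathbb G(\mathcal B(z,|z-z'|_1))\big)$, where
\[
\chi(u)=\frac{N'}k\,\Prob\big(\mathrm{Bin}(N'-1,u)\le k-1\big)
\]
for $u\in[0,1]$, and $\chi(u)=0$ for $u>1$. This function is nonincreasing. It is
the density of a uniformly chosen one of the $k$ smallest among $N'$ uniform
variables, so its mean is at most $k/N'$.

Put $\rho=\sqrt{2L\ln(2L/\varepsilon)}$ and $t=\varepsilon^2/(4L\rho)$. The set
$\{|z'|\le\rho\}$ has $\mathbb G$-measure at least $1-\varepsilon$. For $z'$ in
this set, the ball $\mathcal B(z',t)$ contains a cube of side $2t/L$ on which the
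Gaussian density is at least $(2\pi)^{-L/2}e^{-2\rho^2}$. Its measure is thus at
least $u_0=(2L/\varepsilon)^{-O(L)}$. If moreover $s=|z-z'|_1\le t$, translating
the ball gives
\[
\mathbb G(\mathcal B(z,s))\le e^{t(\rho+t)}\,\mathbb G(\mathcal B(z',s))
\le(1+\varepsilon)\,\mathbb G(\mathcal B(z',s)).
\]
For such $z'$, the integral of the joint density over $z\in\mathcal B(z',t)$ is
therefore at least
\[
\int_0^{u_0}\chi\big((1+\varepsilon)u\big)\,du
\ge\frac{1-k/(N'u_0)}{1+\varepsilon}\ge1-2\varepsilon ,
\]
provided that $C_0$ is large enough. Consequently,
$\Prob(|z-z'|_1>t)\le3\varepsilon$, and the law of $z'$ is within total variation
distance $3\varepsilon$ of $\mathbb G$. In particular,
$|\E v(z')-\E v(z)|\le3\varepsilon\Delta$.

For the last term in \eqref{eq:loss}, apply Lemma~\ref{lem:stable} with $V=U$,
$K=(\varepsilon^3/L)P_U$ and $\theta=\varepsilon/\sqrt L$. The smoothed function
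$\tilde f=\Gamma_{I-K}\bar f$ satisfies
\[
\|\bar f-\tilde f\|^2\le\langle(I-\Gamma_{I-K})\bar f,\bar f\rangle
\le3\varepsilon\Delta .
\]
Since $|\bar f-\tilde f|^2\le\Delta$ pointwise, the total variation bound gives
$\E|\bar f(z')-\tilde f(z')|^2\le6\varepsilon\Delta$. Differentiating the
Gaussian kernel shows that $\tilde f$ is Lipschitz with constant
$\sqrt{\Delta L/\varepsilon^3}$. As $t^2\le\varepsilon^4/L$, we get
$\E|\tilde f(z)-\tilde f(z')|^2\le4\varepsilon\Delta$. By the triangle
inequality, $\E|\bar f(z)-\bar f(z')|^2=O(\varepsilon\Delta)$.
\end{proof}

\subsection{An Approximation Scheme}

Algorithm~\ref{alg:scheme} solves a weighted variant of the FSP-EO over the costs
of past solutions. It uses separate batches of data for the candidates, the
precedents and the evaluation. Here $C_1$ is a sufficiently large absolute
constant.

\begin{algorithm}[ht]
\caption{Approximation scheme for the FGP-EO}\label{alg:scheme}
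\begin{algorithmic}[1]
\Require $L,k\in\mathbb N$, $\varepsilon\in(0,1]$, and $r+2N'$ historic data
points, where $r=\lceil32^3L^2/\varepsilon^3\rceil$ and
$N'=\lceil k(2L/\varepsilon)^{C_1L}\rceil$
\Ensure $L$ linear features and a set of precedents
\State From the first $r$ solutions, form the candidates
$\phi(c)=(c^\top x^1,\dots,c^\top x^r)^\top$.
\State Use the next $N'$ data points as precedents.
\State Find $\hat\Theta\in\R^{r\times L}$ for which the features
$\hat\Theta^\top\phi$ minimize the average explanation loss of the last $N'$ data
points.
\State \Return $\hat\Theta^\top\phi$ and the precedents
\end{algorithmic}
\end{algorithm}

\begin{theorem}\label{thm:scheme}
With the output of Algorithm~\ref{alg:scheme}, the expected explanation loss of a
new instance is at most $\OPT_L+\varepsilon\Delta$. The algorithm does not use
$\X$, $\mu$ or $\Sigma$. Apart from evaluating $(N')^2$ solution distances, it
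needs $O(mrN')+(N')^{O(rL)}$ arithmetic operations.
\end{theorem}

\begin{proof}
Let $\mathcal L(\Theta)$ be the expected loss of a new instance under the
features $\Theta^\top\phi$, conditional on the first two batches. Let
$\hat{\mathcal L}(\Theta)$ be the average loss on the third batch.

Choose $U$ with $\dim U\le L$ and $D(U)\le\OPT_L+\varepsilon\Delta/4$.
Theorem~\ref{thm:upper}, applied to the first batch, gives $\hat U$ with
$\E D(\hat U)\le D(U)+\varepsilon\Delta/4$. Some matrix $\Theta^*$, depending
only on the first batch, yields an orthonormal basis of $\hat U$ padded with zero
features. By Lemma~\ref{lem:neighbors} with accuracy $\varepsilon/4$,
\[
\E\mathcal L(\Theta^*)\le\OPT_L+\tfrac34\varepsilon\Delta .
\]

The distance between an instance $i$ of the third batch and a precedent $j$ is
\[
\max_{s\in\{\pm1\}^L}s^\top\Theta^\top\big(\phi(c^i)-\phi(c^j)\big),
\]
a maximum of $2^L$ linear forms in $\Theta$. All neighbor sets are determined by
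the signs of the differences of two such forms with the same $i$. There are at
most $H=4^L(N')^3$ differences. An arrangement of $H$ hyperplanes in $\R^{rL}$
has at most $(2H+1)^{rL}$ faces, and a point in each face can be found with
$H^{O(rL)}$ operations \citep{edelsbrunner87}. Since $H\le(N')^4$, this gives the
running time.

The same count bounds the number of loss vectors on any $N'$ instances. Losses
lie in $[0,\Delta]$, so symmetrization and the maximal inequality for finitely
many Rademacher sums \citep{boucheron13} give
\[
\E\sup_\Theta|\hat{\mathcal L}(\Theta)-\mathcal L(\Theta)|
\le2\Delta\sqrt{\frac{2\ln\big(2(2H+1)^{rL}\big)}{N'}}
\le\frac{\varepsilon\Delta}8
\]
for large enough $C_1$. Hence
$\E\mathcal L(\hat\Theta)\le\E\mathcal L(\Theta^*)+\varepsilon\Delta/4$.
\end{proof}

For $\Psi=I$ and fixed $L$, $k$ and $\varepsilon$, the total running time is
linear in $m$. This holds even if the nominal problem is NP-hard, because the
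algorithm only evaluates solutions that are already on record.

\section{Conclusions and Outlook}\label{sec:conclusion}

For linear objectives with Gaussian costs, candidate features need not be
designed by hand. The present costs of $\Theta(L^2/\varepsilon^3)$ past solutions
span $L$ features that come within $\varepsilon\Delta$ of the best $L$ linear
features, and for $L\ge3$ no method can guarantee this with data of a smaller
order. A weighted feature selection over these candidates gives an approximation
scheme for feature generation.

Several questions remain. Our proofs use the Gaussian distribution and the exact
optimality of the recorded solutions, and we make no claim for other cost models.
For strongly correlated costs, $\Delta$ can be much larger than the largest
solution distance, and sharper bounds for this case would be useful. The
approximation scheme is a theoretical result: its data requirement is exponential
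in $L$, and its running time is exponential in a polynomial of $L/\varepsilon$.
In practice, the candidates could be passed to the local search of
\citet{aigner25}, which we have not tested computationally. Finally, our price
refers to reusing a single precedent. The price of a solution that is fitted to
several precedents at once remains open, as does the exact rate for $L\le2$.

\end{document}
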